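\documentclass[reprint,amsmath,amssymb,pra,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\tilde{\mathbf{x}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Prediction by linear regression from an optimal number of quantum copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many copies of amplitude encoded data a quantum computer needs to predict the output of a least squares model on a new input, a problem posed by Schuld, Sinayskiy and Petruccione. If the nonzero singular values of the normalised data matrix are at least $\sigma$, additive error $\epsilon$ takes $\Theta(\sigma^{-4}\epsilon^{-2})$ copies of the data matrix and $\Theta(\sigma^{-2}\epsilon^{-2})$ copies of the targets and of the new input. These bounds are attained simultaneously, contain no logarithms, and do not depend on dimension or rank. The original routine scales as $\epsilon^{-3}$, and a direct use of the most recent form of density matrix exponentiation costs about $\sigma^{-8}\epsilon^{-2}$ copies. The same results hold for ridge regression with an arbitrary data matrix, with the penalty in place of $\sigma^2$. A version of the algorithm runs in time logarithmic in the dimensions. Given random access to the stored copies, its runtime is optimal up to logarithmic factors.
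\end{abstract}

\maketitle

\section{Introduction}

A regression model is usually trained for the sake of its predictions: from examples of inputs and outputs, one wants the output that belongs to an input not seen before. This is a single number, however many features and examples there are. Prediction is therefore a natural task for a quantum computer, which can hold a large data matrix in a few qubits but reveals little about it in each measurement.

Wiebe, Braun and Lloyd \cite{wiebe12} used the quantum linear systems algorithm \cite{harrow09} to prepare the parameters of a least squares fit as a quantum state. Schuld, Sinayskiy and Petruccione (SSP) \cite{schuld16} turned to the prediction itself. Their input consists of copies of three states, which encode the data matrix $\X$, the targets $\y$ and the new input $\x$. They combine density matrix exponentiation \cite{lloyd14} with phase estimation, and estimate the runtime as $\cO(\kappa^2\epsilon^{-3}\log N)$ for $N$ features, condition number $\kappa$, accuracy $\epsilon$ and approximately low rank. They leave regularisation open. A ridge version that also scales as $\epsilon^{-3}$ is given in \cite{chen21}.

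Most later progress assumes stronger input. Quantum solvers use coherent oracles and their inverses \cite{cgj19,cmp23,bhk26}, and quantum-inspired solvers query individual matrix entries \cite{gst22,chko26}. Copies provide neither. For copies, the strongest general tool we know is the virtual density matrix exponentiation of Wada, Kato, Harada and Yamamoto (WKHY) \cite{wada25}. It reproduces the expectation values of a circuit with $t$ bounded-time calls to an evolution under $\rho=\X^T\X$ from $\cO(t^2\log(1/\epsilon))$ copies per run, whereas a physical simulation needs order $t^2/\epsilon$ \cite{kimmel17}. Let $s$ be the smallest nonzero eigenvalue of $\rho$. Inversion takes $t\approx1/s$, and a Hadamard test for the prediction takes about $(s\epsilon)^{-2}$ runs. Applying WKHY to the problem of SSP in this way gives about $s^{-4}\epsilon^{-2}$ copies and gates, up to logarithms. The copy complexity of a different task, preparing $\rho^{-1}\ket{b}$ for a known $\ket b$, is considered in \cite{senge26}.

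A second line of work measures all copies jointly. Quantum U-statistics \cite{guta10} are asymptotically efficient for a fixed polynomial functional of a fixed state \cite{dasgupta26}, and they underlie recent optimal estimators of entropies and spectra \cite{cgw26,bst26}. For regression, the difficulty is to control their higher order variance uniformly as the dimension, $1/s$ and the polynomial degree grow, and to measure them efficiently.

Here we show that $\Theta(s^{-2}\epsilon^{-2})$ copies of the data matrix and $\Theta(s^{-1}\epsilon^{-2})$ copies of the two vectors are necessary and sufficient. Thus a prediction of constant accuracy takes no more copies than a single run of the test above. We construct an observable of which the joint state of all copies is almost an eigenvector, with the prediction as its eigenvalue. Its main ingredient is a coherent analogue of the iterate averaging of Polyak and Ruppert \cite{polyak92}. The method covers ridge regression without any assumption on the data matrix.

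\section{Prediction from copies of the data}

Let the rows of $\X\in\mathbb R^{M\times N}$ be the training inputs, let $\y\in\mathbb R^M$ contain the targets, and let $\x\in\mathbb R^N$ be the new input. As in SSP, the data are normalised so that $\|\X\|_F=\|\y\|=\|\x\|=1$. Here $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ is the Euclidean or operator norm. After padding with zeros, $M,N\ge2$ are powers of two. The minimiser of $\|\X\mathbf w-\y\|^2+\alpha\|\mathbf w\|^2$ of least norm predicts
\begin{equation}
\tilde y=\x^TH^+\X^T\y,\qquad H=\rho+\alpha,\qquad \rho=\X^T\X,
\end{equation}
where $H^+$ is the pseudoinverse. We treat two settings, each with a known parameter $s\in(0,1]$.
\begin{itemize}
\item \emph{Least squares:} $\alpha=0$, and every nonzero singular value of $\X$ is at least $\sqrt s$. Then $\tilde y=\x^T\X^+\y$ is the quantity computed by SSP. At rank $R$, the best choice of $1/s$ lies between $\kappa^2$ and $R\kappa^2$.
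\item \emph{Ridge regression:} $\alpha=s$, and $\X$ is arbitrary.
\end{itemize}
In both settings the spectrum of $H$ lies in $\{0\}\cup[s,2]$. Put $\Gamma=(H+s)^{-1}$. Since $\rho\le H$, both $Y=H^+$ and $Y=\Gamma$ satisfy
\begin{equation}
\begin{gathered}
\|Y\X^T\|_F\le\|Y\|\le s^{-1},\\
\|Y\X^T\|\le s^{-1/2},\qquad\|\X Y\X^T\|\le1.
\end{gathered}\label{Eq:norms}
\end{equation}
In particular, $|\tilde y|\le s^{-1/2}$.

The amplitude encodings of the data are
\[
\ket{\psi_\X}=\sum_{j,\mu}X_{\mu j}\ket j\ket\mu,\qquad \ket{\psi_\y}=\sum_\mu y_\mu\ket\mu,
\]
and $\ket{\psi_{\x}}=\sum_j\tilde x_j\ket j$. We call $\ket j$ the feature part of a register and $\ket\mu$ its index part. The sign of $\tilde y$ depends on the global phases of these states, so a phase reference is unavoidable. SSP supply it by conditional preparation or by a reserved basis state. We accordingly take as input copies of
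\begin{equation}
\ket{\phi_{\mathbf b}}=\frac{\ket\varnothing+\ket{\psi_{\mathbf b}}}{\sqrt2},\qquad \mathbf b\in\{\X,\y,\x\}.\label{Eq:input}
\end{equation}
Here $\ket\varnothing$ is the all-zero state, and the data component is marked by a flag qubit equal to one.

Every one- or two-qubit gate costs one time step, as does the intake of each input qubit. We also consider machines with \emph{random access swaps} \cite{ambainis07}, which in one step exchange a work qubit with the memory qubit named by a quantum address register. The notation $\tO$ hides powers of $\log(2/(s\epsilon))$, and all implied constants are absolute.

\begin{theorem}\label{Thm:upper}
Let $0<\epsilon\le1$. In both settings, $\tilde y$ can be estimated to additive error $\epsilon$ with probability at least $2/3$ in either of the following ways.

(a) By a measurement on $\cO(s^{-2}\epsilon^{-2})$ copies of $\ket{\phi_\X}$ and $\cO(s^{-1}\epsilon^{-2})$ copies of each of $\ket{\phi_\y}$ and $\ket{\phi_{\x}}$.

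(b) By a circuit of $\tO(s^{-3}\epsilon^{-2})\log(NM)$ gates, or in time $\tO(s^{-2}\epsilon^{-2})\log(NM)$ with random access swaps. The numbers of copies are those of (a), with $\epsilon^{-2}$ replaced by $\epsilon^{-2}+\log^3(1/s)$.
\end{theorem}

The median of $\cO(\log(1/\delta))$ repetitions has failure probability at most $\delta$. This factor is optimal too.

\begin{theorem}\label{Thm:lower}
Let $s\le1/4$, $\epsilon\sqrt s\le1/10$ and $\delta\le1/3$. In both settings, an algorithm with additive error $\epsilon$ and failure probability $\delta$ needs $\Omega(s^{-2}\epsilon^{-2}\log(1/\delta))$ copies of $\ket{\phi_\X}$ and $\Omega(s^{-1}\epsilon^{-2}\log(1/\delta))$ copies of each of $\ket{\phi_\y}$ and $\ket{\phi_{\x}}$. Each bound holds for $M=N=2$, even if the other two inputs are known exactly.
\end{theorem}

\section{The quantum prediction algorithm}

The algorithm measures one observable on four groups of copies. This observable moves a copy of the data matrix into a work register (Step A), applies an estimate of $H^+$ built from swaps with a second group (Steps B and C), and moves the two parts of the work register into the groups that hold $\x$ and $\y$ (Step D). We omit kets where no confusion can arise.

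\subsection{State preparation}

Measuring the flag of $\phi_\X$ leaves $\psi_\X$ with probability $1/2$. By Hoeffding's inequality, $4k$ copies yield at least $k$ such plain copies except with probability $e^{-k/2}$, which is negligible for the numbers used below. We may therefore start from
\begin{equation}
\Theta=\Phi_\X\otimes\Psi\otimes\Phi_\y\otimes\Phi_{\x},
\end{equation}
where $\Phi_\X=\phi_\X^{\otimes n}$, $\Psi=\psi_\X^{\otimes n}$, $\Phi_\y=\phi_\y^{\otimes m}$ and $\Phi_{\x}=\phi_{\x}^{\otimes m}$.

For a group $\Phi_{\mathbf b}$ of $k$ copies, define the transfer operator
\begin{equation}
T_{\mathbf b}=\frac2k\sum_{a=1}^k\sum_l\ket l_{\rm work}\otimes\big(\ket\varnothing\bra l\big)_a ,
\end{equation}
where $l$ runs over the data basis states. The subscript only names the group, and the operator does not depend on the data. For every work vector $u$,
\begin{align}
T_{\mathbf b}\Phi_{\mathbf b}&=\psi_{\mathbf b}\otimes(\Phi_{\mathbf b}+\Phi'_{\mathbf b}),\label{Eq:load}\\
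T_{\mathbf b}^\dagger(u\otimes\Phi_{\mathbf b})&=\langle\psi_{\mathbf b}|u\rangle\,\Phi_{\mathbf b}+\mathcal N_{\mathbf b}u,\label{Eq:unload}
\end{align}
where $\Phi'_{\mathbf b}\perp\Phi_{\mathbf b}$, $\|\Phi'_{\mathbf b}\|=k^{-1/2}$, and $\mathcal N_{\mathbf b}$ is a linear map of norm at most $\sqrt{2/k}$.

To see this, write $\varnothing=(\phi_{\mathbf b}+\phi_{\mathbf b}^\perp)/\sqrt2$ with a unit vector $\phi_{\mathbf b}^\perp\perp\phi_{\mathbf b}$. The $a$th summand maps copy $a$ to $\frac12\psi_{\mathbf b}\otimes(\phi_{\mathbf b}+\phi_{\mathbf b}^\perp)$. Its adjoint replaces copy $a$ by $u/\sqrt2$, whose component along $\phi_{\mathbf b}$ is $\frac12\langle\psi_{\mathbf b}|u\rangle\phi_{\mathbf b}$. In both cases the $k$ remainders are mutually orthogonal, because each is orthogonal to $\phi_{\mathbf b}$ in a different copy.

\subsection{Reducing the inverse to resolvents}

Let $S_a$ swap the feature part of the work register with that of the $a$th copy in $\Psi$. Matrices such as $\rho$ and $H^+$ act on the feature part of the work register, and so does $E$, which denotes an arbitrary matrix with $N$ columns.

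Let $u$ be a vector on the work register and any registers other than copy $a$. The vector $S_a(u\otimes\psi_\X)$ is a product of $u$, with its feature part moved into copy $a$, and of $\psi_\X$, now shared between the work register and the index part of copy $a$. Hence $\bra{\psi_\X}S_a\ket{\psi_\X}=\rho$, the identity behind \cite{lloyd14}. With $\Delta_a=S_a-\rho$ and $P_a=1-(\ket{\psi_\X}\bra{\psi_\X})_a$, we get
\begin{equation}
\begin{aligned}
\Delta_a(u\otimes\psi_\X)&=P_aS_a(u\otimes\psi_\X),\\
\|ES_a(u\otimes\psi_\X)\|&=\|E\X^T\|_F\|u\|.
\end{aligned}\label{Eq:swap}
\end{equation}
We say that $\Delta_a$ \emph{excites} copy $a$. A vector in which a copy is excited is orthogonal to any vector in which that copy is untouched. Note also that $\Delta_a(u\otimes\psi_\X)$ has the feature part of its work register in the range of $\rho$.

The factor $\X^T$ in Eq.~(\ref{Eq:swap}) is the source of our saving. It says that the noise of a swap is weak in the directions that inversion amplifies most. We look for an estimate of $H^+$ that keeps this property.

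Let $0<\eta\le1$. A data-independent operator $F$ on the feature part of the work register and the $n$ plain copies is an \emph{$\eta$-inverter} if
\begin{equation}
\|\bra\Psi F\ket\Psi-H^+\|\le\eta\label{Eq:bias}
\end{equation}
and if, for $F'\in\{F,F^\dagger\}$, all $E$ and all $v\in\mathbb C^N$,
\begin{multline}
\|E(F'-H^+)(v\otimes\Psi)\|\\
\le\frac{64}{\sqrt n}\|E\Gamma\X^T\|_F\|\Gamma v\|+\eta\|E\|\|v\|.\label{Eq:inverter}
\end{multline}

We build inverters from the resolvents $G_z=(H-z)^{-1}$. If $|z|=s/2$, every eigenvalue $h$ of $H$ satisfies $|h-z|\ge(h+s)/4$. Since $G_z$, $\Gamma$ and $\rho$ are simultaneously diagonalisable, it follows that
\begin{equation}
\|G_zv\|\le4\|\Gamma v\|,\quad \|EG_z\X^T\|_F\le4\|E\Gamma\X^T\|_F.\label{Eq:dom}
\end{equation}
Let $\mathcal Z$ be the set of the $2L$ solutions of $z^{2L}=-(s/2)^{2L}$. Taking a logarithmic derivative gives
\[
\frac1{2L}\sum_{z\in\mathcal Z}\frac1{h-z}=\frac{h^{2L-1}}{h^{2L}+(s/2)^{2L}}.
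\]
This is the trapezoidal rule for a Cauchy integral, used for quantum matrix functions in \cite{takahira20}. The right side vanishes at $h=0$ and is within $4^{-L}/s$ of $1/h$ for $h\ge s$. Thus
\begin{equation}
\Big\|\frac1{2L}\sum_{z\in\mathcal Z}G_z-H^+\Big\|\le\frac{4^{-L}}s.\label{Eq:filter}
\end{equation}
Every $z\in\mathcal Z$ has $|\mathrm{Im}\,z|\ge\frac s2\sin\frac\pi{2L}\ge\frac s{2L}$.

\subsection{Inverting by averaged swaps}

We give two inverters. The first has an efficient circuit, and the second needs no logarithmic overhead in copies.

For the first, put $L=\lceil\ln(5/(s\eta))\rceil$ and $\gamma=s/(2L)$. Let $K$ be the least power of two with $K\ge4L/\gamma^2$. Arrange $n=2K$ copies on a ring, with indices taken modulo $n$. For $z\in\mathcal Z$ choose $\theta=\pm\gamma$ with sign opposite to that of $\mathrm{Im}\,z$, and define
\begin{equation}
\begin{gathered}
\beta=[1+\ii\theta(z-\alpha)]^{-1},\qquad V_a=1+\ii\theta S_a,\\
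W_{a,k}=V_aV_{a-1}\cdots V_{a-k+1},\qquad W_{a,0}=1,\\
F_{z,a}=-\ii\theta\beta\sum_{k=0}^{K-1}\beta^kW_{a,k},\qquad F_z=\frac1n\sum_{a=1}^nF_{z,a}.
\end{gathered}\label{Eq:ring}
\end{equation}
One may think of $F_{z,a}$ as an iterate of a stochastic linear solver and of $F_z$ as the average of these iterates.

\begin{lemma}\label{Lem:ring}
The operator $F=\frac1{2L}\sum_{z\in\mathcal Z}F_z$ is an $\eta$-inverter on $n=\Theta(L^3/s^2)$ copies.
\end{lemma}

\begin{proof}
Fix $z$. The choice of sign gives $|\beta|\le(1+\gamma^2)^{-1}$, and $V_a$ is $(1+\gamma^2)^{1/2}$ times a unitary. Hence $Y_a=\beta^KW_{a,K}$ has norm at most $(1+\gamma^2)^{-K/2}\le e^{-L}$. The definition of $\beta$ also gives
\begin{equation}
\beta V_a=1+\ii\theta\beta\,(G_z^{-1}+\Delta_a).\label{Eq:step}
\end{equation}

We first bound one iterate. Since $W_{a,k+1}=W_{a,k}V_{a-k}$, Eq.~(\ref{Eq:step}) yields
\[
\beta^{k+1}W_{a,k+1}-\beta^kW_{a,k}=\ii\theta\beta^{k+1}W_{a,k}(G_z^{-1}+\Delta_{a-k}).
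\]
Summing over $k<K$ and multiplying by $G_z$ on the right,
\[
F_{z,a}=\Big(1-Y_a+\ii\theta\sum_{k<K}\beta^{k+1}W_{a,k}\Delta_{a-k}\Big)G_z.
\]
On $v\otimes\Psi$, the $k$th term of the sum excites copy $a-k$, which all earlier terms leave untouched. The terms are therefore orthogonal. By Eq.~(\ref{Eq:swap}), their squared norms add up to at most
\[
\gamma^2\sum_{k\ge0}(1+\gamma^2)^{-k-2}\|G_zv\|^2\le\|G_zv\|^2.
\]
Consequently,
\begin{equation}
\|F_{z,a}(v\otimes\Psi)\|\le3\|G_zv\|.\label{Eq:iterate}
\end{equation}

Next we average. From $V_aW_{a-1,k}=W_{a,k+1}$ we have
\[
\beta V_aF_{z,a-1}=F_{z,a}+\ii\theta\beta(1-Y_a).
\]
Insert Eq.~(\ref{Eq:step}) and sum around the ring. The differences $F_{z,a}-F_{z,a-1}$ cancel, leaving
\begin{equation}
F_z-G_z=-\frac1n\sum_aG_z\Delta_aF_{z,a-1}-\frac1n\sum_aG_zY_a.\label{Eq:average}
\end{equation}
On $v\otimes\Psi$, the $a$th term of the first sum excites copy $a$ and touches only the window $a-K+1,\dots,a$. Since $n=2K$, of any two distinct positions at least one lies outside the window of the other. These $n$ terms are thus mutually orthogonal, also after applying $E$. Equations (\ref{Eq:swap}), (\ref{Eq:iterate}) and $\|G_z\|\le4/s$ now give
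\begin{multline*}
\|E(F_z-G_z)(v\otimes\Psi)\|\\
\le\frac3{\sqrt n}\|EG_z\X^T\|_F\|G_zv\|+\frac{4e^{-L}}s\|E\|\|v\|.
\end{multline*}
Average over $z$ and use Eqs.~(\ref{Eq:dom}) and (\ref{Eq:filter}). Since $5e^{-L}/s\le\eta$, this proves Eq.~(\ref{Eq:inverter}) for $F$. The first sum in Eq.~(\ref{Eq:average}) has zero expectation in $\Psi$, which proves Eq.~(\ref{Eq:bias}). Finally, $F_z^\dagger$ is the operator $F_{\bar z}$ of the ring with reversed orientation. The set $\mathcal Z$ is closed under conjugation, so the same proof applies to $F^\dagger$.
\end{proof}

The second inverter averages over all orderings of the copies. It is an operator-valued U-statistic, and we analyse it through the Hoeffding decomposition \cite{guta10}.

\begin{lemma}\label{Lem:sym}
There is a constant $C$ such that an $\eta$-inverter exists whenever $n\ge C[s^{-2}+s^{-3/2}\log(2/(s\eta))]$.
\end{lemma}

\begin{proof}
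\emph{The polynomial.} Put $d=\lceil20/\sqrt s\rceil$. With $z=4\sin^2\omega$, the Fej\'er kernel
\[
q(z)=\frac{\sin^2(d\omega)}{d^2\sin^2\omega}
\]
is a real polynomial in $z$ of degree $d-1$, and $q(0)=1$. The map $\omega\mapsto z$ is injective on the rectangle $\sqrt s/4\le\mathrm{Re}\,\omega\le\pi/3$, $|\mathrm{Im}\,\omega|\le1/d$. Let $\mathcal C$ be the image of its boundary, a curve of length $\cO(1)$.

We use that $|\sin w|\ge|w|/2$ when $|\mathrm{Re}\,w|\le7\pi/12$. On and inside $\mathcal C$ this gives $|z|\ge s/16$ and $|q(z)|\le\cosh^2(1)/(5/2)^2<1/2$. Every $h\in[s,2]$ equals $4\sin^2\omega_0$ for some $\omega_0\in[\sqrt h/2,\pi/4]$, and $\omega_0$ lies inside the rectangle at distance at least $\sqrt s/21$ from its boundary. So $\mathcal C$ encloses $[s,2]$ but not $0$, and for $z\in\mathcal C$,
\[
|z-h|=4|\sin(\omega-\omega_0)\sin(\omega+\omega_0)|\ge\sqrt{sh}/42.
\]
Together with $\rho\le H$ and Eq.~(\ref{Eq:dom}), this shows that on $\mathcal C$ and on the circle $|z|=s/2$,
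\begin{equation}
\|G_z\|=\cO(s^{-1}),\qquad\|G_z\X^T\|^2=\cO(s^{-1}).\label{Eq:contour}
\end{equation}
For an integer $r$ to be chosen, let $p(z)=(1-q(z)^r)^2/z$. This is a polynomial of degree $D\le2rd$ with $p(0)=0$. On and inside $\mathcal C$,
\begin{equation}
|p(z)-1/z|\le48\cdot2^{-r}/s.\label{Eq:approx}
\end{equation}

\emph{The operator.} Write $p(x+\alpha)=\sum_kp_kx^k$ and set
\[
F=\sum_{k=0}^Dp_k\,\avg\,S_{a_k}\cdots S_{a_1},
\]
where $\avg$ is the average over tuples of distinct copies. Reversing the tuples shows that $F=F^\dagger$. Substitute $S_a=\rho+\Delta_a$ and collect the terms with $j$ factors $\Delta$. The result is
\begin{gather*}
(F-p(H))(v\otimes\Psi)=\sum_{j=1}^D\frac{(-1)^{j+1}}{2\pi\ii}\oint p(z)\chi_j(z)\,dz,\\
\chi_j(z)=\avg\,G_z\Delta_{a_j}G_z\cdots\Delta_{a_1}G_z(v\otimes\Psi),
\end{gather*}
with the integral over a large circle. This is checked on monomials by expanding $G_z$ in powers of $\rho/(z-\alpha)$. Every term on the right has an excited copy, so $\bra\Psi F\ket\Psi=p(H)$.

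\emph{The fluctuations.} Fix $z$ on $\mathcal C$ or on the circle $|z|=s/2$, and put
\[
\Lambda=\|G_z\X^T\|_F^2+D\|G_z\X^T\|^2=\cO(s^{-2}+D/s).
\]
Let $\Pi_l$ project onto the symmetric subspace of the first $l$ copies. Define $u_0=G_zv$ and $u_{l+1}=\Pi_{l+1}\xi_l$, where $\xi_l=G_zS_{l+1}(u_l\otimes\psi_\X)$. Since $\xi_l$ is symmetric in the first $l$ copies,
\[
\|u_{l+1}\|^2=\frac1{l+1}\Big(\|\xi_l\|^2+\sum_{a\le l}\bra{\xi_l}\tau_a\ket{\xi_l}\Big),
\]
where $\tau_a$ exchanges copies $a$ and $l+1$. The vector $\xi_l$ is a product of $u_l$ and of $G_z\psi_\X$, the latter on the work register and the index part of copy $l+1$. The exchange $\tau_a$ is a swap of feature parts, which acts on $u_l$ alone, times a swap of index parts. The expectation of the second swap in $G_z\psi_\X$ is the reduced matrix of that vector on its index part, now acting on copy $a$. This matrix has norm $\|G_z\X^T\|^2$. Hence
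\[
|\bra{\xi_l}\tau_a\ket{\xi_l}|\le\|G_z\X^T\|^2\|u_l\|^2,
\]
and with Eq.~(\ref{Eq:swap}) we obtain $\|u_l\|^2\le\Lambda^l\|G_zv\|^2/l!$ for $l\le D$.

The vector $\chi_j(z)$ is an average of $\binom nj$ orthogonal vectors, one for each set of excited copies. Apart from untouched copies, the one for $\{1,\dots,j\}$ is $P_1\cdots P_j\Pi_j\xi_{j-1}$. Therefore
\[
\|E\chi_j(z)\|^2\le\binom nj^{-1}\frac{\Lambda^{j-1}}{(j-1)!}\|EG_z\X^T\|_F^2\|G_zv\|^2.
\]
If $n\ge2D$ and $n\ge8\Lambda$, the prefactor is at most $j4^{1-j}/n$. Taking square roots and summing,
\begin{equation}
\sum_{j=1}^D\|E\chi_j(z)\|\le\frac4{\sqrt n}\|EG_z\X^T\|_F\|G_zv\|.\label{Eq:sum}
\end{equation}

\emph{The integral.} In $\chi_j$, every resolvent except the rightmost acts on the range of $\rho$, where it is regular at $z=0$. The rightmost has at most a simple pole there, which $p(0)=0$ cancels. We may thus shrink the large circle to $\mathcal C$. Now split $p(z)$ into $1/z$ and $p(z)-1/z$.

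The function $\chi_j(z)/z$ decays at least as $|z|^{-3}$ and has its poles in $\{0\}\cup[s,2]$. Its integral over $\mathcal C$ is therefore minus its integral over $|z|=s/2$. By Eqs.~(\ref{Eq:sum}) and (\ref{Eq:dom}), this part contributes at most the first term of Eq.~(\ref{Eq:inverter}). By Eqs.~(\ref{Eq:contour})--(\ref{Eq:sum}), the other part and $p(H)-H^+$ together contribute $\cO(2^{-r}s^{-3})\|E\|\|v\|$. A suitable $r=\cO(\log(2/(s\eta)))$ then gives Eqs.~(\ref{Eq:bias}) and (\ref{Eq:inverter}). Since $D=\cO(r/\sqrt s)$, the two conditions on $n$ hold when $C$ is large enough.
\end{proof}

\subsection{Executing the inner products jointly}

Given an $\eta$-inverter $F$, define
\begin{equation}
A=T_{\x}^\dagger\,T_\y^\dagger\,F\,T_\X,\qquad O=\tfrac12(A+A^\dagger).
\end{equation}
Here $T_{\x}^\dagger$ absorbs the feature part of the work register and $T_\y^\dagger$ its index part. The observable $O$ acts on the four groups of copies and does not depend on the data.

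\begin{lemma}\label{Lem:obs}
Suppose that $e_1=1/(s\sqrt n)$ and $e_2=1/\sqrt{sm}$ are at most $1$. Then $|\bra\Theta O\ket\Theta-\tilde y|\le\eta$ and
\begin{equation}
\|(O-\tilde y)\Theta\|=\cO(e_1+e_2+\eta).\label{Eq:eigen}
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~(\ref{Eq:load}), $\bra\Theta A\ket\Theta=\x^T\bra\Psi F\ket\Psi\X^T\y$, so the first claim follows from Eq.~(\ref{Eq:bias}). We prove Eq.~(\ref{Eq:eigen}) for $A$ and $A^\dagger$ separately.

The vector $\xi=F(\psi_\X\otimes\Psi)$ satisfies
\begin{align*}
\|\bra{\psi_{\x}}\bra{\psi_\y}\xi-\tilde y\Psi\|&=\cO(e_1+\eta),\\
\|\bra{\psi_\y}\xi\|&=\cO(s^{-1/2}),\\
\|\bra{\psi_{\x}}\xi\|&=\cO(s^{-1/2}),\\
\|\xi\|&=\cO(s^{-1}),
\end{align*}
where the bras act on the work register. For the first two bounds, use Eqs.~(\ref{Eq:inverter}) and (\ref{Eq:norms}) with $v=\X^T\y$, so that $\|\Gamma v\|\le s^{-1/2}$. Take $E=\x^T$ and $E=1$, for which $\|E\Gamma\X^T\|_F$ is at most $s^{-1/2}$ and $s^{-1}$, respectively. For the last two bounds, make the same choices of $E$, let $v$ run over the columns of $\X^T$, and add squares. This replaces $\|\Gamma v\|$ by $\|\Gamma\X^T\|_F\le s^{-1}$ and $\|v\|$ by $1$.

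Now apply Eq.~(\ref{Eq:unload}) to both parts of the work register. The terms with one factor $\mathcal N$ have norm $\cO(e_2)$, and the term with two has norm $\cO(e_2^2)$. Thus
\[
A\Theta=(\Phi_\X+\Phi_\X')\otimes\big[\tilde y\,\Psi\otimes\Phi_\y\otimes\Phi_{\x}+\cO(e_1+e_2+\eta)\big].
\]
Since $|\tilde y|\|\Phi_\X'\|\le e_1$, the bound holds for $A$.

For $A^\dagger$, the transfers $T_{\x}$ and $T_\y$ load the exact vectors $\x$ and $\y$. After $F^\dagger$, the work register and the plain copies hold $\xi'=F^\dagger(\x\otimes\Psi)\otimes\y$. Use Eq.~(\ref{Eq:inverter}) with $v=\x$. Take first $E=\y^T\X$, for which $\|E\Gamma\X^T\|_F\le1$, and then $E=1$. This gives
\[
\|\bra{\psi_\X}\xi'-\tilde y\Psi\|=\cO(e_1+\eta),\qquad\|\xi'\|=\cO(s^{-1}).
\]
By Eq.~(\ref{Eq:unload}), $T_\X^\dagger(\xi'\otimes\Phi_\X)$ is within $\cO(e_1+\eta)$ of $\tilde y\,\Phi_\X\otimes\Psi$. The terms containing $\Phi'_\y$ or $\Phi'_{\x}$ change this error by a constant factor and add $|\tilde y|\,\cO(m^{-1/2})=\cO(e_2)$.
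\end{proof}

\section{Runtime analysis}

Throughout, $\eta=c\epsilon$ for a sufficiently small constant $c$.

\emph{Number of copies.} Take $n=\lceil C'(s\eta)^{-2}\rceil$ for a large constant $C'$, and $m=\lceil sn\rceil$. Lemma~\ref{Lem:sym} applies because $\sqrt s\log(2/(s\eta))=\cO(\eta^{-2})$. A measurement of $O$ on $\Theta$ has mean squared error $\|(O-\tilde y)\Theta\|^2$, which is $\cO(\eta^2)$ by Lemma~\ref{Lem:obs}. By Markov's inequality, the error exceeds $\epsilon$ with probability at most $1/10$. This proves Theorem~\ref{Thm:upper}(a).

\emph{A circuit for the observable.} For part (b) we use the ring of Lemma~\ref{Lem:ring}, and let $m$ be the least power of two with $m\ge sn$. Then $e_2\le e_1\le1$. The \emph{block} of a circuit is the operator obtained by preparing and projecting its ancillas in $\ket0$. Blocks can be multiplied, and a combination $\sum_lc_lU_l$ of unitaries divided by $\sum_l|c_l|$ is the block of a circuit that prepares the coefficients and applies $U_l$ conditioned on $l$ \cite{gslw19}.

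Each $T_{\mathbf b}/2$ is such a block. One swaps an empty work register with a copy addressed in uniform superposition, and requires the flag of the work register to be one. By Eq.~(\ref{Eq:ring}), $F$ is a combination of the unitaries $(1+\gamma^2)^{-k/2}W_{a,k}$ with total weight at most
\[
\gamma\sum_{k\ge0}(1+\gamma^2)^{-k/2}\le4/\gamma.
\]
For each $z$, the coefficients are uniform in $a$ and geometric in $k$. They factorise over the bits of $a$ and $k$ and can be prepared with $\tO(1)$ gates. To apply the unitary selected by $(z,a,k)$, we pass twice around the ring and perform the partial swap $V_b/\sqrt{1+\gamma^2}$ at those steps $b$ with $n+a-k<b\le n+a$.

We obtain a circuit $U_0$ of $\tO(n)\log(NM)$ gates with block $A/B$, where $B\le32/\gamma$ is known. The Hermitian unitary $\ket0\bra1\otimes U_0+\ket1\bra0\otimes U_0^\dagger$, conjugated by a Hadamard gate on the new qubit, has block $O/B$. Call it $U$.

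\emph{Measuring without bias.} We use phase estimation with a sine window \cite{luis96} on the qubitisation walk \cite{low19}
\[
\mathcal W=(2\ket0\bra0-1)\,U,
\]
where the reflection acts on all ancillas. Direct multiplication gives $\frac12(\mathcal W+\mathcal W^\dagger)\ket0\xi=\ket0O\xi/B$ for every $\xi$. So if $\varphi$ is an eigenphase drawn from the spectral distribution of $\mathcal W$ in $\ket0\Theta$, then $B\cos\varphi$ is distributed as a measurement of $O$.

For a power of two $Q\ge4$, prepare the clock state
\[
\sqrt{2/Q}\,\sum_{j=0}^{Q-1}\sin(\pi j/Q)\ket j
\]
with $\cO(Q)$ gates, and apply $\mathcal W^j$ conditioned on $j$. Measure the cyclic shift $\ket j\mapsto\ket{j-1}$ by a Fourier transform. For a given $\varphi$, the outcome $\zeta$ has modulus one and mean
\[
\frac{2e^{\ii\varphi}}Q\sum_{j=1}^{Q-1}\sin\frac{\pi j}Q\sin\frac{\pi(j-1)}Q=e^{\ii\varphi}\cos\frac\pi Q.
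\]
There is no wrap-around term because the amplitude at $j=0$ vanishes. Hence $\hat y=B\,\mathrm{Re}\,\zeta/\cos(\pi/Q)$ has conditional mean $B\cos\varphi$ and conditional variance at most $B^2\tan^2(\pi/Q)$. Some $Q=\cO(1/(\gamma e_1))=\tO(1/s)$ makes this at most $e_1^2$. By Lemma~\ref{Lem:obs}, $\hat y$ then has bias at most $\eta$ and variance $\cO(e_1^2+\eta^2)$.

The mean of $J=\lceil e_1^2/\eta^2\rceil$ independent runs has mean squared error $\cO(\eta^2)$, so it again fails with probability at most $1/10$. We have
\[
Jn\le(s\eta)^{-2}+n=\cO\big(s^{-2}[\epsilon^{-2}+\log^3(1/s)]\big)
\]
and $Jm\le2sJn$, which are the copy counts claimed in (b). The number of gates is $JQ\,\tO(n)\log(NM)=\tO(s^{-3}\epsilon^{-2})\log(NM)$.

\emph{Random access.} With random access swaps, each transfer takes $\tO(1)\log(NM)$ steps. To speed up the product of partial swaps we use the compression technique of \cite{berry14,berry15}. Let $\ell$ be the largest power of two with $\ell\le1/(2\gamma)$. Cover the window by $\lceil K/\ell\rceil=\tO(1/s)$ consecutive segments of $\ell$ positions. The product of the $V_b$ over the $\ell'\le\ell$ positions of a segment that lie in the window equals
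\[
\sum_{h\ge0}\frac{(\ii\theta\ell)^h}{h!}\;\mathbb E\,S(b_1,\dots,b_h).
\]
Here the $b_l$ are independent and uniform in the segment. The operator $S(b_1,\dots,b_h)$ is the product of their swaps in ring order if they are distinct and lie in the window, and is zero otherwise. The identity holds because each $h$-element set occurs with probability $h!/\ell^h$.

Truncating at $h=\cO(\log(1/\nu))$ causes an error of at most $\nu$. We prepare the addresses in superposition, sort them reversibly, and mark the zero terms on an ancilla. The resulting circuit has, up to error $\cO(\nu)$, a block equal to the desired unitary times
\[
e^{-\gamma\ell}(1+\gamma^2)^{\ell'/2}\in[e^{-1/2},1].
\]
Ancilla rotations conditioned on the bits of $\ell'$ lower this factor to $1/2$. Robust oblivious amplitude amplification \cite{berry15} turns a block within $\cO(\nu)$ of half a unitary into a block within $\cO(\nu)$ of that unitary, with three uses of the circuit or its inverse. The error in the output state is then $\cO(\sqrt\nu)$.

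Choosing $\nu$ polynomially small in $s\eta$ keeps the sum of these errors over the whole algorithm below $1/100$. A segment takes $\tO(1)\log N$ steps. The total time is $JQ\,\tO(1/s)\log(NM)=\tO(s^{-2}\epsilon^{-2})\log(NM)$, which also covers the intake of the copies. This completes the proof of Theorem~\ref{Thm:upper}.

\emph{Lower bounds.} Theorem~\ref{Thm:lower} follows from the standard two-point method. Write $\mathbf u(t)=(\sqrt{1-t^2},t)^T$ and $\mathbf e=(0,1)^T$.

For the data matrix, take $\x=\y=\mathbf e$ and $\X=\mathrm{diag}\,\mathbf u(t)$, so that $\tilde y=t/(t^2+\alpha)$. For least squares, compare $t=\sqrt s$ with $t'=\sqrt s+4\epsilon s\le1.4\sqrt s$. Both matrices have all singular values at least $\sqrt s$, and their predictions differ by at least $4\epsilon/1.4$. For ridge regression, compare $t,t'=\pm4\epsilon s$. The predictions differ by at least $8\epsilon/1.16$.

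For the targets, take $\X=\mathrm{diag}\,\mathbf u(\sqrt s)$, $\x=\mathbf e$ and $\y=\mathbf u(t)$, so that $\tilde y=t\sqrt s/(s+\alpha)$. The values $t,t'=\pm4\epsilon\sqrt s$ give predictions at least $4\epsilon$ apart in both settings. Exchanging $\x$ and $\y$ treats the new input.

In every case the predictions differ by more than $2\epsilon$, so the algorithm distinguishes the two instances with error probability at most $\delta$. Also $|t|,|t'|\le0.7$, and $\mathbf u$ is $\sqrt2$-Lipschitz on this range. The two versions of the one input state that varies have overlap
\[
g=1-\tfrac14\|\mathbf u(t)-\mathbf u(t')\|^2\ge1-\tfrac12(t-t')^2\ge e^{-(t-t')^2},
\]
where the last step uses $|t-t'|\le0.8$. By Helstrom's bound \cite{helstrom76}, $k$ copies suffice only if $g^{2k}\le4\delta(1-\delta)$. Hence $k=\Omega(\log(1/\delta)/(t-t')^2)$, which proves Theorem~\ref{Thm:lower}.

The least squares instances have rank two and $\kappa^2=\Theta(1/s)$, so they need $\Omega(\kappa^4\epsilon^{-2})$ copies. The factor $\kappa^2$ in the estimate of SSP therefore cannot hold uniformly as a copy count for additive error in the prediction. It comes from amplitude amplification, which needs reflections about the input, and their $\epsilon$ is the accuracy of the exponentiation subroutine.

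\section{Conclusion}

We have determined, up to constant factors, how many copies of each input are needed for prediction by least squares and by ridge regression. The answer is tight in the accuracy, the failure probability and the spectral parameter $s$. It lowers the $\epsilon^{-3}$ of SSP to $\epsilon^{-2}$, and it improves the dependence on $s$ quadratically over a direct use of virtual density matrix exponentiation. With random access swaps the runtime is optimal up to logarithms, since every copy has to be taken in.

Two gaps remain. Without random access, our gate count exceeds the copy lower bound by a factor of about $1/s$. In addition, the efficient circuit uses the optimal number of copies only for $\epsilon=\cO(\log^{-3/2}(2/s))$. At larger errors it loses at most a factor $\cO(\log^3(2/s))$, and we claim no gate bound for the measurement of Theorem~\ref{Thm:upper}(a) that avoids this loss. As in SSP, the cost of preparing the input states from classical data is not included.

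\end{document}
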